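# ON THE COMPLEXITY OF INFEASIBILITY CERTIFICATES FOR THE COMPLEMENTARITY FORMULATION OF CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen [*SIAM J. Optim.*, 11 (2000), pp. 380–388] considered the monotone complementarity problem (MCP) formed by the optimality conditions of a convex quadratically constrained quadratic problem. He showed that an infeasibility certificate from the homogeneous model proves the primal or the dual problem infeasible. The MCP can also be infeasible when both problems are feasible, and we determine how hard this is to recognize. For rational data and any fixed number of quadratic constraints, primal feasibility, dual feasibility, and the existence of a complementary solution are decidable in polynomial time. In contrast, feasibility of the MCP is decidable in polynomial time for at most one quadratic constraint, is NP-complete for every larger fixed number, and is complete for the existential theory of the reals when the number is unrestricted. Thus, unless NP = coNP, no model provides short, efficiently checkable certificates for all infeasible cases. Under Slater's condition it remains NP-hard to approximate the least norm of a feasible point of the MCP. For strongly convex objectives built from polynomials and sines, feasibility of the MCP is undecidable.

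**Key words.** convex programming, monotone complementarity, homogeneous model, weak infeasibility, computational complexity

**AMS subject classifications.** 90C25, 90C33, 90C60

## 1. Introduction.

A monotone complementarity problem (MCP) asks for a point that is both feasible and complementary. If the underlying map is affine, then feasibility is a linear condition and guarantees a complementary solution [8]. Megiddo [17] showed that this guarantee is lost for nonlinear maps. The homogeneous model of Andersen and Ye [3] covers the nonlinear case. It yields a complementary solution if one exists, and a certificate if the MCP is strongly infeasible, meaning that its constraints cannot be satisfied with arbitrarily small residuals. Andersen [2] applied the model to the optimality conditions of a convex problem. Under an assumption on the gradient of the objective, he proved that the certificate establishes primal or dual infeasibility. For quadratically constrained quadratic problems he needed no such assumption.

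It is natural to ask whether a better model could certify every infeasible MCP of this kind. Later homogeneous models, such as those of Goulart and Chen [9] and Banjac [4], also certify strong infeasibility. In conic linear optimization, however, the restriction has been removed. Ramana [20] constructed a semidefinite system of polynomial size that is feasible exactly when a given one is infeasible, and Hu [12] recently did the same within second-order cone optimization. Permenter, Friberg, and Andersen [19] resolve weak infeasibility by solving a sequence of homogeneous models. Since convex quadratic constraints have a conic formulation, one might expect similar results for the MCP in [2].

We show that this expectation fails, under standard complexity assumptions, and that the failure begins at exactly two quadratic constraints. With two such constraints, the existence of a complementary solution is decidable in polynomial time, whereas the existence of a feasible point is NP-complete. Dropping complementarity therefore makes the problem harder, unless P = NP. To our knowledge, these hardness results and the resulting classification are new. They concern the MCP itself and do not make the underlying optimization problem hard.

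Several ingredients are borrowed. A constraint whose gradient vanishes on the feasible set already underlies Megiddo's example. The polytope in section 3.1 is a variant of constructions by Pardalos and Vavasis [18] and Matsui [16] for nonconvex problems. The upper bounds reduce the dimension by means of the multipliers of a few quadratic constraints, as in Barvinok [5] and Grigoriev and Pasechnik [10]. No novelty is claimed for the polynomial-time tests of primal and dual feasibility.

The paper is organized in three further sections. Section 2 states the main theorem and proves the lemma behind the hardness results. Section 3 derives the lower bounds, and section 4 proves the matching upper bounds.

## 2. A third kind of infeasibility.

We use the notation of [2]. The primal problem is

$$\begin{array}{ll}\text{minimize} & c(x)\\ \text{subject to} & a_i(x)\ge 0,\quad i=1,\ldots,m,\end{array}\tag{2.1}$$

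with $c$ convex, each $a_i$ concave, and all functions differentiable on $R^n$. With $L(x,y):=c(x)-y^Ta(x)$, its Wolfe dual is

$$\begin{array}{ll}\text{maximize} & L(x,y)\\ \text{subject to} & \nabla_xL(x,y)^T=0,\quad y\ge 0.\end{array}\tag{2.2}$$

The constraints of the associated MCP are

$$\nabla_xL(x,y)^T=0,\qquad a(x)=z,\qquad y,z\ge 0.\tag{2.3}$$

We call the MCP *feasible* if (2.3) has a solution, and *solvable* if (2.3) has a solution with $y^Tz=0$. The homogeneous model consists of the equations

$$\begin{aligned}\tau\nabla_xL(x/\tau,y/\tau)^T&=0,\\ \tau a(x/\tau)&=z,\\ -x^T\nabla_xL(x/\tau,y/\tau)^T-y^Ta(x/\tau)&=\kappa.\end{aligned}\tag{2.4}$$

An asymptotic solution is the limit of a convergent sequence with $y,z\ge0$ and $\tau,\kappa>0$ along which the residuals in (2.4) tend to zero. It is maximally complementary if $(z,\tau,y,\kappa)$ has as many positive coordinates as possible.

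Our main concern is the case

$$c(x)=\tfrac12x^TQ^0x+q^Tx,\qquad a_i(x)=\tfrac12x^TQ^ix+a_{i:}x-b_i,\tag{2.5}$$

where $Q^0,-Q^1,\ldots,-Q^m$ are symmetric positive semidefinite and $a_{i:}$ is row $i$ of a matrix $A$. Additive constants in $c$ are ignored. Constraint $i$ is called *quadratic* if $Q^i\ne0$. The number of linear constraints is never restricted.

For (2.5), Lemma 3.1 of [2] shows that a maximally complementary asymptotic solution with $\kappa^*>0$ proves (2.1) or (2.2) infeasible. However, (2.3) requires the same $x$ to be feasible in both problems. For example, consider

$$\text{minimize }\ \tfrac12(w+1)^2\quad\text{subject to }\ -\tfrac12w^2\ge0.$$

The point $w=0$ is primal feasible and $(w,y)=(-1,0)$ is dual feasible, but (2.3) has no solution. This third kind of infeasibility is responsible for the hardness results below.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existence of a real solution to a system of polynomial equations and inequalities with rational coefficients. It contains NP, and $\forall\mathbb R$ is the class of complementary problems. All complexity statements refer to the Turing model.

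THEOREM 2.1. *Consider problems of the form* (2.5) *with rational data.*

(i) *For every fixed $r$, primal feasibility, dual feasibility, and solvability of the MCP are decidable in polynomial time for problems with at most $r$ quadratic constraints.*

(ii) *Feasibility of the MCP is decidable in polynomial time for problems with at most one quadratic constraint.*

(iii) *For every fixed $r\ge2$, feasibility of the MCP is NP-complete for problems with at most $r$ quadratic constraints.*

(iv) *With no bound on the number of quadratic constraints, feasibility of the MCP is $\exists\mathbb R$-complete.*

*The hardness in* (iii) *and* (iv) *persists if $Q^0$ is positive definite, $Q^1,\ldots,Q^m$ have rank at most one, the primal feasible set is nonempty and compact, and the dual problem is feasible with supremum equal to the primal minimum.*

The proof occupies sections 3.1, 3.2, and 4. We first record the consequence for certificates.

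COROLLARY 2.2. *Consider problems* (2.5) *with rational data.*

(a) *Unless* NP = coNP, *infeasibility of the MCP does not always have a certificate of polynomial length that can be checked in polynomial time, even with two quadratic constraints.*

(b) *Unless $\exists\mathbb R=\forall\mathbb R$, no polynomial-time algorithm converts every such problem into a system of polynomial equations and inequalities that has a real solution exactly when the MCP is infeasible.*

*Proof.* Otherwise a complete problem for NP would lie in coNP, or a complete problem for $\exists\mathbb R$ would lie in $\forall\mathbb R$, respectively. □

Part (b) includes semidefinite and second-order cone systems, so it excludes an analogue of the results in [12, 20].

The following construction makes each of $d$ convex quadratic constraints impose one multiplication on the feasible points of the MCP. Let $\Pi=\{p:Bp\ge\bar b\}$ be a nonempty polytope. For $j=1,\ldots,d$, where $d\ge1$, let $f_j,g_j,h_j$ be affine functions with $0\le f_j,g_j\le2$ on $\Pi$. In the variables $x=(p,\xi,\eta,w)$, consider

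$$\begin{array}{ll}\text{minimize}&\frac12\|p\|^2+\frac12w^2+\frac12\sum_{j=1}^d\left[(\xi_j-2f_j(p)-h_j(p))^2+(\eta_j+1)^2\right]\\[2pt]\text{subject to}&Bp\ge\bar b,\\&w\pm(\xi_j-f_j(p))\ge0,\quad w\pm(\eta_j-g_j(p))\ge0,\quad j=1,\ldots,d,\\&3+\eta_j-\frac12\xi_j^2\ge0,\quad j=1,\ldots,d,\\&-\frac12w^2\ge0.\end{array}\tag{2.6}$$

This problem has $d+1$ quadratic constraints, each with a Hessian of rank one. We call the $4d$ inequalities containing $\pm$ the linking constraints.

LEMMA 2.3. *Problem* (2.6) *has the following properties.*

(a) *Its objective is strongly convex, and its feasible set is nonempty and compact. Its dual is feasible, with supremum equal to the primal minimum.*

(b) *A vector $p$ occurs in a feasible point of the MCP if and only if*

$$p\in\Pi,\qquad f_j(p)g_j(p)=h_j(p),\quad j=1,\ldots,d.\tag{2.7}$$

(c) *The MCP is not solvable.*

*Proof.* The objective is half the squared norm of an invertible affine function of $x$, so it is strongly convex. The constraints force

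$$p\in\Pi,\qquad w=0,\qquad \xi_j=f_j(p),\qquad \eta_j=g_j(p).\tag{2.8}$$

Conversely, every point satisfying (2.8) is feasible, because then $3+\eta_j-\frac12\xi_j^2\ge1$. Hence the feasible set is nonempty and compact.

Let $c^*$ be the primal minimum. Let $x^k$ minimize $c(x)+k\sum_i\min\{a_i(x),0\}^2$, and put $y_i^k=-2k\min\{a_i(x^k),0\}$. Then $(x^k,y^k)$ is dual feasible and $L(x^k,y^k)\ge c(x^k)$. The penalized minimum is at most $c^*$, so the sequence $x^k$ is bounded and its cluster points are primal feasible. Thus $\liminf c(x^k)\ge c^*$, and weak duality gives (a).

Next, let $y_j$ be the multiplier of $3+\eta_j-\frac12\xi_j^2\ge0$, and let $y_0$ be the multiplier of the last constraint. Let $\lambda_j^\pm$ and $\mu_j^\pm$ be the multipliers of the linking constraints for $\xi_j$ and $\eta_j$. Put

$$\alpha_j=\lambda_j^+-\lambda_j^-,\qquad\gamma_j=\mu_j^+-\mu_j^-,\qquad\Lambda=\sum_j(\lambda_j^++\lambda_j^-+\mu_j^++\mu_j^-).$$

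Stationarity of $L$ in $\xi_j$, $\eta_j$, and $w$ reads

$$\xi_j-2f_j(p)-h_j(p)+y_j\xi_j=\alpha_j,\qquad \eta_j+1-y_j=\gamma_j,\tag{2.9}$$

$$(1+y_0)w=\Lambda.\tag{2.10}$$

At a feasible point of the MCP, (2.8) and (2.10) give $\Lambda=0$. All linking multipliers therefore vanish. The second equation in (2.9) gives $y_j=1+g_j(p)$, and the first then reduces to $f_j(p)g_j(p)=h_j(p)$.

Conversely, let $p$ satisfy (2.7). Define $x$ by (2.8), put $y_j=1+g_j(p)$, and let $y_0$ and the linking multipliers be zero. Then (2.9) and (2.10) hold. Stationarity in $p$ prescribes the value of $B^T\nu$, where $\nu\ge0$ is the multiplier of $Bp\ge\bar b$. Since $\Pi$ is nonempty and bounded, $Bp\ge0$ implies $p=0$. By Farkas's lemma every vector has the form $B^T\nu$ with $\nu\ge0$. This proves (b).

Finally, at every feasible point of the MCP both $y_1$ and the corresponding slack are at least one, which proves (c). □

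By (c), every asymptotic solution of the homogeneous model for (2.6) has $\tau^*=0$. By (a) and [2, Lemma 3.1], every maximally complementary one also has $\kappa^*=0$. This is so whether or not the MCP is feasible.

## 3. Applications.

In this section we derive the lower bounds in Theorem 2.1 from Lemma 2.3. We then treat problems with a Slater point and problems with a nonquadratic objective.

### 3.1. Two quadratic constraints.

We reduce from the NP-complete problem 3SAT, with $N$ Boolean variables and three distinct variables in each clause. Let $p$ consist of $\beta_i$ for $1\le i\le N$ and $X_{ij}$ for $1\le i<j\le N$. Give the $i$th Boolean variable the value $\beta_i$ and its negation the value $1-\beta_i$. Define $\Pi$ by

$$0\le\beta_i\le1,\qquad0\le X_{ij}\le1,\qquad X_{ij}\ge\beta_i+\beta_j-1,$$

together with the requirement that the three values in each clause sum to at least one. The point with all coordinates $1/2$ satisfies every inequality strictly. Following the idea of [16, 18], put

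$$t(p)=\sum_i9^{-i}\beta_i,\qquad s(p)=\sum_i9^{-2i}\beta_i+2\sum_{i<j}9^{-i-j}X_{ij},\qquad\delta=9^{-2N-1}.$$

Note that $0\le t\le1/8$ on $\Pi$.

LEMMA 3.1. *If the formula is satisfiable, then $s(p)=t(p)^2$ for some $p\in\Pi$. Otherwise, $s(p)-t(p)^2\ge\delta$ for all $p\in\Pi$.*

*Proof.* For a satisfying assignment $\beta\in\{0,1\}^N$, take $X_{ij}=\beta_i\beta_j$. This proves the first statement.

For arbitrary $p\in\Pi$,

$$s-t^2=\sum_i9^{-2i}\beta_i(1-\beta_i)-2\sum_{i<j}9^{-i-j}(\beta_i\beta_j-X_{ij}).$$

The two lower bounds on $X_{ij}$ give

$$\beta_i\beta_j-X_{ij}\le\min\{\beta_i\beta_j,(1-\beta_i)(1-\beta_j)\}\le\min\{\beta_i,1-\beta_i\}\le2\beta_i(1-\beta_i).$$

Since $\sum_{j>i}9^{-j}\le9^{-i}/8$, it follows that

$$s-t^2\ge\frac12\sum_i9^{-2i}\beta_i(1-\beta_i).\tag{3.1}$$

Each clause has a literal of value at least $1/3$. If no $\beta_i$ lies in $[1/3,2/3]$, then that value exceeds $2/3$, and rounding $\beta$ satisfies the formula. For an unsatisfiable formula some $i$ therefore has $\beta_i(1-\beta_i)\ge2/9$, and (3.1) gives the second statement. □

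Now apply Lemma 2.3 with

$$d=1,\qquad f_1=g_1=t,\qquad h_1=s.\tag{3.2}$$

Problem (2.6) is constructed in polynomial time and has two quadratic constraints. Its MCP is feasible exactly when the formula is satisfiable. This proves the hardness in Theorem 2.1(iii), including the additional properties stated there.

The construction also has an unconditional geometric consequence. If the formula has no clauses, then (3.1) and Lemma 2.3 show that the feasible set of the MCP projects onto $\{0,1\}^N$ in the coordinates $\beta$. Thus two quadratic constraints can produce a feasible set with at least $2^N$ connected components.

### 3.2. Arbitrarily many quadratic constraints.

The following problem is $\exists\mathbb R$-complete [1, Definition 5 and Theorem 7]: given equations of the forms

$$p_i=1,\qquad p_i+p_j=p_k,\qquad p_ip_j=1,$$

decide whether they have a solution with every coordinate in $[1/2,2]$.

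Let $\Pi$ be defined by the bounds and the linear equations. If $\Pi$ is empty, which is decidable in polynomial time, replace the instance by $\Pi=\{2\}$ and the equation $p_1p_1=1$. If there is no product equation, add the equation $1\cdot1=1$. The instance now has the form (2.7), with $h_j=1$.

Lemma 2.3 gives the hardness in Theorem 2.1(iv), again with the additional properties. Membership in $\exists\mathbb R$ holds because (2.3) is a polynomial system.

### 3.3. Problems with a Slater point.

Problem (2.6) has no Slater point, that is, no point at which every constraint is strict. The difficulty persists in a quantitative form if the last constraint is relaxed. For a linear system, the least maximum norm of a feasible point can be computed by linear optimization, and approximate infeasibility certificates bound it from below [24]. Part (a) of the next theorem shows that this quantity is hard even to estimate for (2.3). Part (b) shows that exact feasibility can be hard in the presence of a Slater point.

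THEOREM 3.2. (a) *Let $K\ge3$ be given in unary, together with a rational problem* (2.5) *having two quadratic constraints, a strongly convex objective, a compact feasible set, and a Slater point. It is NP-hard to distinguish the case in which* (2.3) *has a solution with $\|(x,y,z)\|_\infty\le4$ from the case in which every solution has $\|y\|_\infty\ge2^K$.*

(b) *Feasibility of the MCP is NP-hard for problems with a convex quadratic objective, linear constraints, one quadratic constraint, and one constraint of the form $\varepsilon-w-e^{-v}\ge0$, all with rational data. This holds even if there is a Slater point and the dual problem is feasible.*

*Proof.* Take (2.6) with the choice (3.2), and let $0<\varepsilon\le1/2$. Replace its last constraint by

$$\tfrac12(\varepsilon^2-w^2)\ge0\quad\text{in case (a)},\qquad\varepsilon-w-e^{-v}\ge0\quad\text{in case (b)},$$

where $v$ is a new variable. A Slater point is obtained by taking all coordinates of $p$ equal to $1/2$, $\xi_1=\eta_1=t(p)$, $w=\varepsilon/2$, and, in case (b), $v$ large. An unconstrained minimizer of the objective is dual feasible with $y=0$. In case (a) the feasible set is still compact.

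Consider a feasible point of the MCP. In both cases (2.9) is unchanged and $0\le w\le\varepsilon$. The linking constraints then give $|\xi_1|,|\eta_1|\le1$. Eliminating $y_1$ from (2.9) yields

$$s-t^2=(2+\eta_1)(\xi_1-t)+t(\eta_1-t)-\gamma_1\xi_1-\alpha_1\le4w+\Lambda.$$

Hence, if the formula is unsatisfiable, every feasible point of the MCP satisfies

$$\delta\le4w+\Lambda.\tag{3.3}$$

In case (a), take $\varepsilon=\delta/(2^K+5)$. Equation (2.10) still holds, so (3.3) implies $\delta\le(5+y_0)\varepsilon$. Thus $y_0\ge2^K$ for an unsatisfiable formula.

For a satisfiable formula, the point constructed in the proof of Lemma 2.3, with $w=y_0=0$, remains feasible. Stationarity in $p$ requires

$$B^T\nu=p+(t+s)\nabla(2t+s)^T.$$

The right-hand side has entries in $[0,2]$, so it can be taken as the multiplier of $p\ge0$, with the other entries of $\nu$ zero. All coordinates of $x$ lie in $[0,1]$, we have $y_1=1+t\le2$, and all slacks are at most $4$. This proves (a).

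In case (b), take $\varepsilon=\delta/5$. Stationarity in $v$ forces $y_0=0$, and stationarity in $w$ then gives $\Lambda=w<\varepsilon$. This contradicts (3.3), so the MCP is infeasible for an unsatisfiable formula. For a satisfiable formula, the preceding point is feasible with any $v\ge-\ln\varepsilon$. □

### 3.4. General convex optimization.

For the general problem (2.1) there is a lower bound that needs no complexity assumption. The use of sines to single out the integers goes back to Richardson [22].

THEOREM 3.3. *Consider problems* (2.1) *in variables $x=(u,w)$ with constraints $u\ge0$ and $-\frac12w^2\ge0$. Let the objective be a strongly convex function given as an integer polynomial in $u$, $w$, and the $\sin(\pi u_i)$. Both* (2.1) *and* (2.2) *are feasible, but no algorithm halts on exactly those problems of this class whose MCP is infeasible.*

*Proof.* The origin is primal feasible, and the unconstrained minimizer of the objective is dual feasible with $y=0$.

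Let $F$ be an integer polynomial of degree $D\ge1$, and put $G(u)=F(u)^2+\sum_i\sin^2(\pi u_i)$. From the coefficients of $F$ one can compute an integer $M\ge1$ such that the Hessian of $wG(u)$ has norm at most $M(1+\|x\|^2)^D$ everywhere. The Hessian of $(1+\|x\|^2)^{D+1}$ dominates $2(D+1)(1+\|x\|^2)^DI$. Therefore

$$c(x)=M(1+\|x\|^2)^{D+1}+wG(u)$$

is strongly convex.

At a primal feasible point we have $w=0$, so stationarity in $w$ reads $G(u)=0$. Stationarity in $u$ can always be met, because $\nabla_uc(u,0)^T$ is a positive multiple of $u\ge0$. Hence the MCP is feasible exactly when $F$ has a zero in the nonnegative integers. By the negative solution of Hilbert's tenth problem [15], the polynomials without such a zero are not recursively enumerable. □

In particular, no system of finite, algorithmically checkable certificates characterizes infeasibility in this class, since one could search through all certificates.

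## 4. Upper bounds.

It remains to prove parts (i) and (ii) of Theorem 2.1 and membership in NP in part (iii). Throughout this section the problem has the form (2.5) with rational data. The quadratic constraints are numbered $1,\ldots,r$, and $P$ is the polyhedron defined by the other constraints.

### 4.1. At most one quadratic constraint.

The first lemma is closely related to the boundedness test of Caron and Obuchowska [7].

LEMMA 4.1. *Dual feasibility is decidable in polynomial time, with no restriction on $r$.*

*Proof.* For $I\subseteq\{1,\ldots,m\}$, define the polyhedron

$$Y(I)=\Big\{y\ge0:\ y_i=0\text{ for }i\notin I,\quad A^Ty-q\in\operatorname{range}Q^0+\sum_{i\in I}\operatorname{range}Q^i\Big\}.$$

The dual equation is $(Q^0-\sum_iy_iQ^i)x=A^Ty-q$. The range of a sum of positive semidefinite matrices is the sum of their ranges. Hence $y$ occurs in a dual feasible point exactly when $y\in Y(\operatorname{supp}y)$.

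Start with $I=\{1,\ldots,m\}$. We maintain that the support of every dual feasible $y$ lies in $I$, so that every such $y$ belongs to $Y(I)$. If $Y(I)$ is empty, the dual is infeasible. Otherwise, compute by linear optimization the union $I'$ of the supports of the points of $Y(I)$. By convexity, some point of $Y(I)$ has support $I'$. If $I'=I$, the dual is feasible. If not, replace $I$ by $I'$ and repeat. There are at most $m+1$ rounds. □

*Proof of Theorem* 2.1(ii). If $r=0$, then (2.3) is linear. Let $r=1$, and let $\omega$ be the supremum of $a_1$ over $P$, with $\omega=-\infty$ if $P$ is empty. By [13], one can compute $\omega$ in polynomial time, together with a rational maximizer $\bar x$ if $\omega$ is finite. If $\omega<0$, then the MCP is infeasible.

Suppose $\omega>0$. We claim that the MCP is feasible exactly when the dual is, so that Lemma 4.1 applies. Necessity is clear. If the dual is feasible, then the primal objective is bounded below on the feasible set. A convex quadratic function that is bounded below on a nonempty set defined by convex quadratic inequalities attains its minimum there [14]. Multipliers exist at the minimizer, because some feasible point satisfies the only nonaffine constraint strictly [23, Theorems 28.2 and 28.3]. This proves the claim.

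Finally, suppose $\omega=0$. The primal feasible set is then the set of maximizers of $a_1$ over $P$. For any such maximizer $x$, the function $a_1$ is constant between $x$ and $\bar x$, so $Q^1(x-\bar x)=0$. The feasible set is therefore

$$\{x\in P:\ Q^1x=Q^1\bar x,\ a_{1:}x=a_{1:}\bar x\}.$$

On this polyhedron the term $y_1Q^1x$ equals $y_1Q^1\bar x$, and (2.3) becomes a linear system. □

### 4.2. A fixed number of quadratic constraints.

Once $y_1,\ldots,y_r$ are fixed, (2.3) is a convex feasibility problem. More generally, consider a system in $\theta\in R^d$ and a vector $v$ of arbitrary dimension,

$$\theta\in\Theta,\qquad C(\theta)v\ge h(\theta),\qquad\psi_i(\theta,v)\ge0,\quad i=1,\ldots,l.\tag{4.1}$$

Here $\Theta$ is a rational polyhedron. Each $\psi_i(\theta,\cdot)$ is a polynomial of degree at most two that is concave for $\theta\in\Theta$. Its coefficients and the entries of $C$ and $h$ are affine functions of $\theta$ with rational coefficients. Let $T$ be the set of values of $\theta_1$ at the solutions of (4.1).

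LEMMA 4.2. *Let $d$ and $l$ be fixed. Then feasibility of* (4.1) *is in* NP. *Moreover, every boundary point of $T$ is a root of a nonzero integer polynomial whose degree and coefficient lengths are polynomially bounded in the length of the data.*

*Proof.* Let $J$ be a set of rows of $C$. For $\theta\in\Theta$, $\mu\ge0$, and $\lambda\in R^l_+$, let $v_J(\theta,\mu,\lambda)$ minimize the strongly convex quadratic function

$$\|v\|^2+\mu\|C_J(\theta)v-h_J(\theta)\|^2-\sum_i\lambda_i\psi_i(\theta,v).\tag{4.2}$$

Let $T_J$ consist of those $\theta_1$ for which there are $\theta_2,\ldots,\theta_d$ and $\rho$ such that $\theta\in\Theta$ and the following holds: for every $\varepsilon>0$ there are $\mu,\lambda\ge0$ for which $v=v_J(\theta,\mu,\lambda)$ satisfies

$$\|v\|^2\le\rho,\qquad C(\theta)v\ge h(\theta)-\varepsilon\mathbf 1,\qquad\psi_i(\theta,v)\ge-\varepsilon,\quad i=1,\ldots,l.\tag{4.3}$$

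We first show that $T=\bigcup_JT_J$. Taking a cluster point as $\varepsilon\to0$ gives $T_J\subseteq T$.

Conversely, fix $\theta$ for which (4.1) has a solution. Let $v^*$ be the solution of least norm, and let $J$ be the set of rows active at $v^*$. Consider the convex set

$$F_J=\{v:\ C_J(\theta)v=h_J(\theta),\ \psi_i(\theta,v)\ge0\text{ for all }i\}.$$

Its points near $v^*$ satisfy (4.1), so $v^*$ is also the unique point of least norm in $F_J$. Let $v^k$ minimize

$$\|v\|^2+k\|C_J(\theta)v-h_J(\theta)\|^2+k\sum_i\min\{\psi_i(\theta,v),0\}^2.$$

The minimum is at most $\|v^*\|^2$. Thus $\|v^k\|\le\|v^*\|$ and every cluster point lies in $F_J$, which implies $v^k\to v^*$. Comparing gradients with (4.2) shows that

$$v^k=v_J(\theta,k,\lambda^k),\qquad\lambda_i^k=-2k\min\{\psi_i(\theta,v^k),0\}\ge0.$$

Hence $\theta_1\in T_J$, with $\rho=\|v^*\|^2$.

Next, Cramer's rule gives $v_J=V/\Delta$, where $\Delta>0$ is the determinant of the Hessian of (4.2). Both $\Delta$ and the entries of $V$ are polynomials in the $d+l+1$ variables $(\theta,\mu,\lambda)$, of degree $O(\dim v)$. Since the number of variables is fixed, they can be computed in polynomial time by interpolation. After multiplication of (4.3) by $\Delta^2$, the definition of $T_J$ is a first-order formula over the reals, of polynomial length and degree, in $d+l+3$ variables.

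For a fixed number of variables, quantifier elimination and the decision problem for such formulas take polynomial time [21]. Thus $T_J\ne\emptyset$ can be checked in polynomial time, and $J$ serves as a certificate of feasibility. Furthermore, $T_J$ has a quantifier-free description by univariate integer polynomials of polynomially bounded degree and coefficient length. A boundary point of $T$ is a boundary point of some $T_J$, so it is a root of a nonzero polynomial in that description. □

*Proof of Theorem* 2.1(iii). Eliminate $z$ from (2.3), and take

$$\theta=(y_1,\ldots,y_r),\qquad v=(x,y_{r+1},\ldots,y_m),\qquad\psi_i=a_i.$$

Writing each equation as two inequalities gives a system (4.1) with $\Theta=R^r_+$. Lemma 4.2 shows membership in NP, and hardness was proved in section 3.1. □

*Proof of Theorem* 2.1(i). Dual feasibility is covered by Lemma 4.1. Primal feasibility is equivalent to solvability of the MCP for the objective $c=0$. It therefore suffices to decide solvability.

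First we bound the size of a complementary solution. At any solution of (2.3),

$$-y^Tz=b^Ty-q^Tx-x^TQ^0x+\frac12\sum_{i=1}^ry_ix^TQ^ix.\tag{4.4}$$

For fixed $y_1,\ldots,y_r\ge0$, the right-hand side is concave in the remaining variables. Add to (2.3) the requirement that it be nonnegative. Introduce a new parameter $\theta_1$, and also require $\|x\|^2\le\theta_1$ and $y_i\le\theta_1$ for $i\le r$.

The result is a system (4.1) with $d=r+1$ and $l=r+2$. If the MCP is solvable, then $T$ is a half-line, bounded below and unbounded above. Apply Lemma 4.2 and Cauchy's root bound to its endpoint. This gives an integer $R\ge1$ of polynomial length, computable from the length of the data, such that a solvable MCP has a complementary solution with

$$\|x\|_\infty\le R,\qquad y_1,\ldots,y_r\le R.\tag{4.5}$$

Next, put

$$P_\sigma=\{x\in P:\|x\|_\infty\le\sigma\},\qquad\Phi_\sigma(x)=c(x)+\sigma\sum_{i=1}^r\max\{0,-a_i(x)\}.$$

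If $P_R$ is empty, then the MCP is not solvable. Otherwise, define

$$\omega_1=\min_{x\in P_R}\Phi_{R+1}(x),\qquad\omega_2=\min_{x\in P_{R+1}}\Phi_R(x).$$

We claim that the MCP is solvable exactly when $\omega_1=\omega_2$.

Let $(\bar x,\bar y)$ be a complementary solution satisfying (4.5). For $x\in P$ and $\sigma\ge R$,

$$\Phi_\sigma(x)\ge L(x,\bar y)\ge L(\bar x,\bar y)=c(\bar x)=\Phi_\sigma(\bar x).$$

Hence $\omega_1=\omega_2=c(\bar x)$.

Conversely, suppose $\omega_1=\omega_2$, and let $\bar x$ attain $\omega_1$. Equality then holds throughout

$$\omega_2\le\Phi_R(\bar x)\le\Phi_{R+1}(\bar x)=\omega_1.$$

Thus $\bar x$ is primal feasible and minimizes $\Phi_R$ over $P_{R+1}$. Since $\|\bar x\|_\infty<R+1$, it minimizes this convex function over all of $P$. The subgradient optimality condition over the polyhedron $P$ gives $\nabla c(\bar x)=\sum_iy_i\nabla a_i(\bar x)$, with $y\ge0$ supported on the active constraints. This is a complementary solution, which proves the claim.

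It remains to compare $\omega_1$ and $\omega_2$ exactly. For $(\sigma,\sigma')=(R+1,R)$ and $(R,R+1)$, respectively, they are the least values of $\theta_1$ in the system

$$x\in P_{\sigma'},\qquad u\ge0,\qquad a_i(x)+u_i\ge0\ \ (i\le r),\qquad\theta_1-c(x)-\sigma\sum_iu_i\ge0.$$

This has the form (4.1) with $d=1$ and $l=r+1$. Multiplying the two polynomials supplied by Lemma 4.2, we see that both numbers are roots of one nonzero integer polynomial of polynomially bounded degree and coefficient length. By the root separation bound [6, Chapter 10], they are either equal or at least $2^{-S}$ apart, where $S$ is a fixed polynomial in the length of the data.

The ellipsoid method approximates the minimum of a convex function with polynomial-time evaluation over a rational polytope in time polynomial in the data and the number of digits required; see [11, Theorem 4.3.13], applied in the affine hull of the polytope. Computing $\omega_1$ and $\omega_2$ to within $2^{-S-3}$ therefore decides whether they are equal. □
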